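\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ext}{\operatorname{extend}}
\newcommand{\Var}{\operatorname{Var}}

\title{On the Complexity of Mining Almost All Frequent Itemsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to find most of the frequent itemsets when the data can be accessed only by asking whether an itemset is frequent, as in mining from the crowd. Finding all of them can take a number of queries exponential in the number $m$ of maximal frequent itemsets. We show that, over $n$ items none of which implies another, a randomized algorithm finds maximal frequent itemsets that cover a $1-\eps$ fraction of the frequent itemsets of every size, with queries and time polynomial in $m$, $n$ and $1/\eps$. The algorithm needs no knowledge of $m$, and it yields approximate counting and sampling. We then consider taxonomies over the items, counting equivalent itemsets once, and ask for a $1-\eps$ fraction of all frequent itemsets. The problem remains polynomial for forests of bounded depth, given a polynomial upper bound on $m$, and it is at most quasi-polynomial for all forests. In contrast, some two-level taxonomies with multiple parents require $2^{n^{\Omega(1)}}$ queries even when $m\le n$. For every taxonomy, $(m/\eps)\,n^{O(\sqrt{n\log 2m})}$ queries suffice.
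\end{abstract}

\section{Introduction}\label{sec:intro}

Many data mining tasks begin by identifying the \emph{frequent itemsets}, the combinations of items that often occur together. There may be exponentially many of them, so they are commonly reported through the \emph{maximal frequent itemsets} (MFIs). Ideally, the cost of mining should be governed by the size of this description.

Amarilli, Amsterdamer and Milo~\cite{aam} studied this question for data that is held by a crowd. For instance, a researcher may want to know which leisure activities go together, and can find out only by asking people about one combination at a time. A \emph{taxonomy} records that, e.g., tennis is a sport. They showed that two classical obstacles persist in this setting. An exact algorithm must query all the minimal \emph{infrequent} itemsets, which can be exponentially more numerous than the MFIs. Moreover, choosing the queries is at least as hard as monotone dualization. They concluded by suggesting that randomized algorithms might find a large share of the frequent itemsets at a lower cost. The goal of the present paper is to study when this is possible.

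Three choices determine our formulation. First, we measure the \emph{recall}, that is, the fraction of the frequent itemsets that are found. An error measured against all itemsets would say little, since the frequent ones are typically an exponentially small minority. Second, we want bounds in terms of the number $m$ of MFIs and the number $n$ of items, with no dependence on the minimal infrequent itemsets. Third, as in~\cite{aam}, equivalent itemsets such as \{\textsf{tennis}\} and \{\textsf{tennis}, \textsf{sport}\} count once.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Taxonomy} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
Flat, recall at every size & $O(m^2n^4\eps^{-1}\log 2m)$ (Thm.~\ref{thm:flat}) & $\Omega(mn)$ if $m\le2^{n/2}$ (Prop.~\ref{prop:linear})\\
\quad given $M\ge m$ & $O(Mn^6\eps^{-1}\log(Mn/\eps))$ (Thm.~\ref{thm:walk}) & \\
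\midrule
Forest of depth $d$, given $M\ge m$ & $(Mn/\eps)^{O(d)}$ (Thm.~\ref{thm:shallow}) & \\
Any forest & $2^{O(\log^3(mn/\eps))}$ (Thm.~\ref{thm:forest}) & \\
\midrule
General, of width $w$ & $(m/\eps)\,n^{O(\sqrt{w\log 2m})}$ (Prop.~\ref{prop:general}) & $2^{n^{\Omega(1)}}$ with $m\le n$ (Thm.~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\caption{Queries posed by randomized algorithms for recall $1-\eps$, with success probability $2/3$. Except in the last row, the running time is polynomial in the upper bound.}
\label{tab:summary}
\end{table}

\paragraph{Results}
Table~\ref{tab:summary} summarizes our bounds. The first two rows concern \emph{flat} taxonomies, in which no item implies another. This is the classical setting of itemset mining. Our main result is that neither obstacle survives approximation: recall $1-\eps$ can be reached at every itemset size in time polynomial in $m$, $n$ and $1/\eps$. The algorithm stops by itself, without knowing $m$, and we show that randomization is essential for this. Given an upper bound on $m$, the cost becomes nearly linear in that bound.

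These results use nothing but the closure of the frequent itemsets under subsets. Thus, the members of any such family can be approximately counted and sampled, from a membership test alone, in time polynomial in $n$, $1/\eps$ and the number of maximal members. This applies in particular to explicit databases, where listing the MFIs in output-polynomial time is impossible unless $\mathrm P=\mathrm{NP}$~\cite{bgkm}.

The remaining rows show the effect of the taxonomy. Efficient mining extends to hierarchies in which each item has at most one parent: the cost is polynomial at bounded depth, given a polynomial upper bound on $m$, and quasi-polynomial at any depth. With multiple parents, it fails already at two levels. There, $2^{n^{\Omega(1)}}$ queries may be needed to find even an exponentially small fraction of the frequent itemsets, whatever the computational effort.

\paragraph{Paper organization}
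Section~\ref{sec:prelim} defines the problem and the scheme that most of our algorithms follow. Sections~\ref{sec:flat}, \ref{sec:forests} and~\ref{sec:general} treat flat taxonomies, forests and general taxonomies. We review related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conc}. Three longer proofs are given in the appendix.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{aam}. A \emph{taxonomy} $\Psi$ is a partial order on $n\ge2$ items, where $i\le i'$ means that $i'$ is at least as specific as $i$. We then call $i$ an \emph{ancestor} of $i'$. An \emph{ideal} is a set of items closed under taking ancestors. An \emph{itemset} is an antichain of $\Psi$, and the \emph{width} $w$ is the largest size of an itemset. Adding all ancestors gives a bijection from itemsets to ideals. For an ideal $B$, we write $N(B)$ for the number of itemsets contained in $B$, which is also the number of ideals contained in $B$.

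A \emph{crowd query} asks whether an itemset is frequent. The frequency predicate is monotone: if an itemset is frequent, so is every itemset contained in its ideal. Every monotone predicate arises from some database~\cite[Section~3.1]{aam}. The \emph{crowd complexity} of an algorithm is its worst-case number of queries, and its \emph{computational complexity} is its running time, with unit cost for queries and for uniform random choices.

\paragraph{Maximal frequent itemsets}
Let $\F$ be the family of frequent itemsets. We assume that the empty itemset is frequent, which takes one query to check. We identify each MFI with its ideal, and write $m$ for the number of MFIs. An arbitrary set of items is called frequent if it is contained in an MFI. This can be tested by querying its most specific items. For a frequent set $A$, the routine $\ext(A)$ scans the items in a fixed order and adds each item that keeps the set frequent. It returns an MFI containing $A$, using at most $n$ queries.

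\begin{example}[cf.~\cite{angluin}]\label{ex:pairs}
Take a flat taxonomy with $r\ge2$ pairs of items, and declare a set frequent if it avoids some pair. Declare frequent, in addition, one hidden set that takes one item from each pair. Then $m=r+1$. Only the query for the hidden set itself reveals it, so exact mining takes $\Omega(2^r)$ queries. Yet the hidden set contributes just one frequent itemset.
\end{example}

\paragraph{Problem statement}
An algorithm is given $\Psi$ and parameters $0<\eps,\delta\le1/2$. With probability at least $1-\delta$, it must output a list of frequent ideals with recall at least $1-\eps$, in the following sense.

\begin{definition}[Recall]
A set of items is \emph{covered} by a list $\K$ of frequent ideals if it is contained in a member of $\K$. The \emph{recall} of $\K$ is the fraction of $\F$ that is covered. We say that $\K$ has recall $1-\eps$ \emph{at every size} if, for each $s$, it covers at least a $1-\eps$ fraction of the frequent itemsets of size $s$.
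\end{definition}

\paragraph{Mining by probes}
A \emph{probe} is a randomized procedure that, given a nonempty list $\K$ of MFIs, returns a set of items without posing any query. It \emph{succeeds} if this set is frequent and uncovered. Throughout, $\kappa$ denotes $|\K|$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1.} \emph{Data:} a probe and a nonincreasing function $p$ with values in $(0,1]$.
\begin{enumerate}\itemsep0pt
\item Set $\K\leftarrow\{\ext(\emptyset)\}$.
\item Draw and query up to $\lceil\ln(2\kappa^2/\delta)/p(\kappa)\rceil$ independent sets from the probe.
\item As soon as one of them, $A$, is frequent and uncovered, add $\ext(A)$ to $\K$ and return to step~2. If none is, output $\K$.
\end{enumerate}}}
\end{center}

\begin{lemma}\label{lem:scheme}
Suppose that the probe succeeds with probability at least $p(\kappa)$ whenever $\K$ falls short of the desired recall. Then Algorithm~1 reaches this recall with probability at least $1-\delta$. Every run poses $O(mn+m\log(2m/\delta)/p(m))$ queries.
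\end{lemma}
\begin{proof}
Each success adds a new MFI, so step~2 is executed at most $m$ times. The probability of stopping too early with $\kappa$ MFIs is at most $\delta/(2\kappa^2)$, and these bounds sum to less than $\delta$.
\end{proof}

\section{Flat Taxonomies}\label{sec:flat}

In this section every set of items is an itemset, and $\F$ is an arbitrary nonempty family closed under subsets.

\paragraph{Lower Bounds}
We first observe that the cost is at least linear in $m$, and that deterministic algorithms cannot tell when to stop.

\begin{proposition}\label{prop:linear}
Let $m\le2^{n/2}$. Reaching recall $1/2$ at every size with probability $2/3$ takes $\Omega(mn)$ queries, even if $m$ is known.
\end{proposition}
\begin{proof}
Let the MFIs be $m$ distinct random sets of size $\lfloor n/2\rfloor$, out of $L=\binom n{\lfloor n/2\rfloor}$. A correct output lists at least $m/2$ of them, so any fixed output is correct with probability at most $(m/L)^{m/2}$. For fixed random choices, an algorithm with $Q$ queries has at most $2^Q$ outputs. Hence $Q\ge(m/2)\log_2(L/m)-1$.
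\end{proof}

\begin{proposition}\label{prop:det}
Let $m\ge2$ be a power of two and $n=m\log_2(2m)$. A deterministic algorithm that reaches recall $3/4$ on every predicate over $n$ items poses more than $2^{m-2}$ queries on some predicate with $m$ MFIs.
\end{proposition}
\begin{proof}
Split the items into $m$ equal parts, and let the MFIs be the complements of the parts. Then $|\F|\le2^{n-1}$, and every infrequent set has at least $m$ items. Suppose that the algorithm poses at most $2^{m-2}$ queries on $\F$. Let $\F'$ consist of the sets that contain none of the infrequent sets it queried. Then $\F'$ gives the same answers and $|\F'|\ge\frac34\cdot2^n$, so the recall on $\F'$ is at most $2/3$.
\end{proof}

\paragraph{Upper Bound}
Our algorithm searches next to the subsets of the MFIs that it already knows.

\begin{definition}[Local probe]
Choose $B\in\K$, a number $j\in\{0,\dots,n-1\}$ and an item $z$, uniformly and independently. Choose a uniformly random $Y\subseteq B$ of size $\min(j,|B|)$, and return $Y\cup\{z\}$.
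\end{definition}

Let $U_s$ be the family of uncovered frequent itemsets of size $s$. A member of $U_s$ is an \emph{exit} if one of its subsets of size $s-1$ is covered. Write $E_s$ for the family of these exits. The local probe can discover only exits, so we must rule out that a large part of $\F$ is hidden behind a few of them.

We use Lov\'asz's form of the Kruskal--Katona theorem~\cite[Problem~13.31]{lovasz}. For a family $\A$ of $s$-sets, let $\partial\A$ be the family of their $(s-1)$-subsets. If $|\A|=\binom xs$ for a real $x\ge s$, then $|\partial\A|\ge\binom x{s-1}$.

\begin{lemma}\label{lem:exits}
Let $\K$ be a nonempty list of MFIs whose largest member has size $k$. Suppose that $|E_s|\le\frac\eps n\binom ks$ for all $1\le s\le k$. Then $\K$ has recall $1-\eps$ at every size.
\end{lemma}
\begin{proof}
We first claim that, for $1\le s\le k$ and every family $\A$ of $s$-sets,
\begin{equation}\label{eq:kk}
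|\partial\A|<\binom k{s-1}\quad\Longrightarrow\quad\frac{|\A|}{\binom ks}\le\frac{|\partial\A|}{\binom k{s-1}}.
\end{equation}
This is clear if $\A$ is empty. Otherwise the hypothesis forces $s\ge2$. Write $|\A|=\binom xs$ with $x\ge s$. Then $\binom x{s-1}\le|\partial\A|<\binom k{s-1}$, so $x<k$. Therefore
\[
|\A|=\binom x{s-1}\frac{x-s+1}s\le|\partial\A|\,\frac{k-s+1}s,
\]
which is~\eqref{eq:kk}.

We now show by induction that $|U_s|\le\frac{s\eps}n\binom ks$ for $0\le s\le k$. We have $U_0=\emptyset$. For $s\ge1$, the family $\A=U_s\setminus E_s$ satisfies $\partial\A\subseteq U_{s-1}$ by the definition of an exit. By induction $|U_{s-1}|<\binom k{s-1}$, so~\eqref{eq:kk} applies and gives
\[
\frac{|U_s|}{\binom ks}\le\frac{|E_s|}{\binom ks}+\frac{|U_{s-1}|}{\binom k{s-1}}\le\frac{s\eps}n.
\]

There are at least $\binom ks$ frequent itemsets of size $s$, so this proves the lemma for $s\le k$. It also gives $|U_k|<1$, so every frequent itemset of size $k$ is covered. Such an itemset is then a member of $\K$, and hence maximal. Thus there are no frequent itemsets of size greater than $k$.
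\end{proof}

\begin{theorem}\label{thm:flat}
Over a flat taxonomy, Algorithm~1 with the local probe and $p(\kappa)=\eps/(\kappa n^4)$ reaches recall $1-\eps$ at every size with probability at least $1-\delta$. Its crowd complexity is
\[
O\big(m^2n^4\eps^{-1}\log(2m/\delta)\big),
\]
and its computational complexity is polynomial in $m$, $n$, $1/\eps$ and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
\emph{Correctness.} If $\K$ falls short, Lemma~\ref{lem:exits} gives $1\le s\le k$ with $|E_s|>\frac\eps n\binom ks$. Each exit of size $s$ has the form $Y\cup\{z\}$, where $Y$ is an $(s-1)$-subset of some $B\in\K$, and $|B|\le k$. The probe returns it with probability at least $1/\big(\kappa n^2\binom k{s-1}\big)$. Summing over $E_s$, the probe succeeds with probability at least
\[
\frac{\eps}{\kappa n^3}\cdot\frac{k-s+1}s\ge\frac\eps{\kappa n^4}.
\]

\emph{Complexity.} The number of queries follows from Lemma~\ref{lem:scheme}. Drawing a set and testing whether it is covered take time polynomial in $m$ and $n$.
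\end{proof}

\begin{corollary}\label{cor:count}
Let $\F$ be a family closed under subsets, on $n$ elements, with $m$ maximal members and given by a membership test. In time polynomial in $m$, $n$, $1/\eps$ and $\log(1/\delta)$, and with probability at least $1-\delta$, we can estimate the number of members of each size within a factor $1\pm\eps$. For each size that occurs, we can also build a sampler that runs in expected polynomial time and is within total variation distance $\eps$ of uniform on the members of that size.
\end{corollary}
\begin{proof}
Apply Thm.~\ref{thm:flat} with $\eps/3$ and $\delta/2$. To sample a covered $s$-set uniformly, choose $B\in\K$ with probability proportional to $\binom{|B|}s$, choose a uniform $s$-subset of $B$, and accept it if $B$ is the first member of $\K$ containing it. The acceptance probability is the number of covered $s$-sets divided by $\sum_{B\in\K}\binom{|B|}s$. It is at least $1/m$, so polynomially many trials estimate it within a factor $1\pm\eps/3$. This is the method of Karp, Luby and Madras~\cite{klm}.
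\end{proof}

If a bound on $m$ is known, the quadratic dependence can be avoided.

\begin{theorem}\label{thm:walk}
Over a flat taxonomy, and given $M\ge m$, recall $1-\eps$ at every size can be reached with probability at least $1-\delta$ in crowd complexity $O\big(Mn^6\eps^{-1}\log(Mn/(\eps\delta))\big)$. The time per query is polynomial in $n$ and $\log(M/\eps)$.
\end{theorem}

The algorithm runs random walks on the frequent itemsets, weighted so that every MFI that matters is well connected to the empty set. The proof is in Appendix~\ref{app:walk}. For $M=O(m)$ and constant $\eps$ and $\delta$, the bound matches Prop.~\ref{prop:linear} up to a factor polynomial in $n$.

\section{Shallow Taxonomies and Forests}\label{sec:forests}

Under any taxonomy, the frequent \emph{sets of items} form a family closed under subsets with $m$ maximal members. Section~\ref{sec:flat} therefore applies to every taxonomy if equivalent sets are counted separately. Counting them once changes the problem, because an MFI with many items may now contain few itemsets.

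\subsection{Bounded Depth}

Let ${\downarrow}z$ be the ideal of ancestors of an item $z$, and put $g=\max_zN({\downarrow}z)$. Thus no single item implies more than $g$ itemsets. A taxonomy is a \emph{forest} if every ${\downarrow}z$ is a chain, and its \emph{depth} $d$ is the largest size of these chains. In this case $g=d+1$.

\begin{lemma}\label{lem:ratio}
For ideals $J\subseteq B$, we have $e^{|B\setminus J|/g}\le N(B)/N(J)\le2^{|B\setminus J|}$.
\end{lemma}
\begin{proof}
It suffices to consider $B=J\cup\{z\}$ with $z\notin J$. Let $D={\downarrow}z\setminus\{z\}$. Then $N(B)-N(J)$ counts the ideals of $J$ that contain $D$, so it is at most $N(J)$. The map $I\mapsto I\cup D$ sends each ideal of $J$ to one of these. An ideal $I$ is determined by $I\cup D$ and $I\cap D$, so the map is at most $(g-1)$-to-one. Hence $N(B)/N(J)\ge1+1/(g-1)\ge e^{1/g}$.
\end{proof}

\begin{theorem}\label{thm:shallow}
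For every taxonomy, given $M\ge m$, recall $1-\eps$ can be reached with probability at least $1-\delta$ in crowd and computational complexity $(Mn/\eps)^{O(g)}\log(1/\delta)$.
\end{theorem}
\begin{proof}
Suppose that the recall of $\K$ is below $1-\eps$, and put $\rho=m/\eps$ and $\eta=1/(\rho mn)$. We show that the local probe succeeds with probability at least $\eta^{2g+3}$. The theorem then follows from Lemma~\ref{lem:scheme} with $p=(\eps/(M^2n))^{2g+3}$.

Some MFI $B^*$ contains at least $|\F|/\rho$ uncovered itemsets. Consequently $N(B)\le\rho N(B^*)$ for all $B\in\K$, and a uniformly random itemset of $B^*$ is uncovered with probability at least $1/\rho$. The same bound holds for a uniformly random \emph{subset} of $B^*$. Indeed, being uncovered is an increasing event and being an antichain is a decreasing event, and such events are negatively correlated~\cite{kleitman}.

Let the items of $B^*$ arrive at independent uniform times in $[0,1]$. With probability at least $1/\rho$, the set of arrived items becomes uncovered by time $1/2$. Just before it does, it is contained in some $B\in\K$, and the next item $z$ lies outside $B$. For $B\in\K$ and $z\in B^*\setminus B$, let
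\[
\Y_{B,z}=\{Y\subseteq B\cap B^*: Y\cup\{z\}\text{ is uncovered}\}.
\]
Write $\mu_{S,\tau}$ for the distribution that keeps each item of $S$ independently with probability $\tau$. Conditioning on the arrival time of $z$ gives
\[
\frac1\rho\le\sum_{B,z}\int_0^{1/2}\mu_{B^*\setminus\{z\},\tau}(\Y_{B,z})\,d\tau.
\]
The sum has at most $mn$ terms, so the integrand is at least $2\eta$ for some $B$, $z$ and $\tau\le1/2$. Fix these, and put $\Y=\Y_{B,z}$, $J=B\cap B^*$, $a=|B^*\setminus B|$ and $b=|B\setminus B^*|$. The integrand equals $(1-\tau)^{a-1}\mu_{J,\tau}(\Y)$. Hence both $(1-\tau)^a$ and $\mu_{J,\tau}(\Y)$ are at least $\eta$.

By Lemma~\ref{lem:ratio}, $e^{b/g}\le N(B)/N(J)\le\rho N(B^*)/N(J)\le\rho2^a$. Thus $b\le g(a+\ln\rho)$, and
\[
\mu_{B,\tau}(\Y)=(1-\tau)^b\mu_{J,\tau}(\Y)\ge\eta^g\rho^{-g}\eta\ge\eta^{2g+1}.
\]
By averaging over sizes, there is a $j\le|B|\le n-1$ such that a uniform $j$-subset of $B$ lies in $\Y$ with at least this probability. The probe chooses $B$, $j$ and $z$ with probability at least $1/(mn^2)\ge\eta^2$. If moreover $Y\in\Y$, it returns an uncovered subset of $B^*$.
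\end{proof}

\subsection{Unbounded Depth}

For deep forests we use a different probe, which again needs no bound on $m$.

\begin{theorem}\label{thm:forest}
For every forest, recall $1-\eps$ can be reached with probability at least $1-\delta$ in crowd and computational complexity $2^{O(\log^3(mn/\eps))}\log(1/\delta)$.
\end{theorem}

The itemsets of a known MFI are, with few exceptions, products of independent choices in small subtrees. The probe makes these choices in a random selection of the subtrees, and guesses a few more items. The proof is in Appendix~\ref{app:forest}.

\section{General Taxonomies}\label{sec:general}

\paragraph{Lower Bound}
We now show that, with multiple parents, a single MFI can hold almost all the frequent itemsets and still be exponentially hard to find.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for infinitely many $n$, some taxonomy with $n$ items and no chain of three items has the following property. No randomized algorithm with at most $2^{n^c}$ queries reaches recall above $2^{-\sqrt n}$ with probability $2/3$ on every predicate with at most $n$ MFIs. The same holds for estimating $|\F|$ within a factor $2^{\sqrt n/3}$.
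\end{theorem}

Let $q=2^{140}$, let $r$ be a large multiple of $10$, and put $h=q^{r/2}$. We call the elements of $[q]^r$ \emph{points}. A \emph{slice} is a set of points obtained by fixing the values of $r/2$ coordinates, so it has $h$ points. A set $C$ of points is \emph{cheap} if $C=C_1\cup C_2$, where $|C_1|\le h/4$ and $C_2$ meets at most $h/4$ slices. The next lemma is proved in Appendix~\ref{app:cheap}.

\begin{lemma}\label{lem:cheap}
There is a random cheap set $C$ such that $\Pr[Y\cap C=\emptyset]\le\exp(-e^{r/20}/8)$ for every fixed set $Y$ of points that meets all slices.
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
\emph{The taxonomy.} The items come in groups. There is a lower group $D_x$ and an upper group $A_x$ for each point $x$, and an upper group $A_S$ for each slice $S$. Let $b$ be the number of groups and $u$ the number of upper groups. Each group consists of $b$ incomparable items, so $n=b^2=2^{O(r)}$. Every item of $D_x$ is an ancestor of every item of $A_x$, and of every item of $A_S$ for each slice $S\ni x$. There are no other relations.

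For a set $C$ of points, let $B(C)$ be the ideal obtained by deleting the groups $A_x$ with $x\in C$. Let $\omega(C)$ be the largest number of pairwise incomparable groups in $B(C)$. A set of items is an antichain exactly when the groups it meets are pairwise incomparable. Hence
\begin{equation}\label{eq:groups}
2^{b\,\omega(C)}\le N(B(C))\le2^b\cdot2^{b\,\omega(C)}.
\end{equation}

\emph{Slices lose many itemsets.} Let $S$ be a slice that fixes the set $I$ of coordinates. For $x\notin S$, match $D_x$ with $A_x$. For $x\in S$, match $D_x$ with $A_{S'}$, where $S'$ is the slice through $x$ that fixes the coordinates outside $I$. Distinct points of $S$ give distinct slices $S'$. Every lower group is thus matched to its own comparable upper group of $B(S)$. Since $B(S)$ has $u-h$ upper groups, $\omega(S)\le u-h$.

\emph{Cheap sets lose fewer.} Let $C=C_1\cup C_2$ be cheap. Take the groups $D_x$ for $x\in C_2$, the groups $A_x$ for $x\notin C$, and the groups $A_S$ for the slices disjoint from $C_2$. They are pairwise incomparable, so $\omega(C)\ge u-h/2$.

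\emph{The predicates.} Let $\F_0$ consist of the itemsets contained in $B(S)$ for some slice $S$. Let $\F_C$ consist of these and the itemsets contained in $B(C)$. Both have at most $b\le n$ MFIs. For cheap $C$, \eqref{eq:groups} gives
\[
\frac{|\F_C|}{|\F_0|}\ge\frac{2^{b(u-h/2)}}{b\,2^b\,2^{b(u-h)}}\ge2^b=2^{\sqrt n}.
\]
For either task, therefore, no output is correct for both $\F_0$ and $\F_C$.

For a query $X$, let $Y$ be the set of points $x$ such that $X$ meets $A_x$. The two predicates differ on $X$ exactly when $Y$ meets every slice and avoids $C$. Run the algorithm on $\F_0$, and draw $C$ independently as in Lemma~\ref{lem:cheap}. With the same random choices, the run on $\F_C$ differs with probability at most $2^{n^c}\exp(-e^{r/20}/8)$. Since $n=2^{O(r)}$, this is less than $1/3$ for a small enough $c$ and all large $r$. But if the algorithm were correct with probability $2/3$ on each predicate, the runs would differ with probability at least $1/3$.
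\end{proof}

\paragraph{Upper Bound}
Example~\ref{ex:pairs} shows that exact mining can take $2^{\Omega(n)}$ queries when $m\le n$. For such $m$ and constant $\eps$, approximate mining takes $2^{o(n)}$ queries under every taxonomy. The following bound concerns crowd complexity only.

\begin{proposition}\label{prop:general}
For every taxonomy of width $w$, recall $1-\eps$ can be reached with probability at least $1-\delta$ in crowd complexity $(m/\eps)\,n^{O(\sqrt{w\log 2m})}\log(1/\delta)$.
\end{proposition}
\begin{proof}
Let $s=\lceil\sqrt{w\ln2\kappa}\,\rceil$. With probability $1/2$ each, the probe starts from the empty set or from a uniformly random covered itemset. It then makes $s$ independent additions, each uniform among the $n$ items and ``nothing''. Suppose that the recall is below $1-\eps$. By Lemma~\ref{lem:scheme}, it suffices to show that the probe succeeds with probability at least $\eps/(2(n+1)^s)$.

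Suppose first that some frequent itemset $X$ has at least $s$ items outside each $B\in\K$. Then $s$ independent uniform items of $X$ all lie in a given $B$ with probability at most $(1-s/w)^s\le1/(2\kappa)$. So $X$ has an uncovered subset of size at most $s$. The probe returns this subset with probability at least $1/(2(n+1)^s)$.

Otherwise, every uncovered frequent itemset is a covered itemset together with fewer than $s$ items. The probe returns each with probability at least $1/(2|\F|(n+1)^s)$, and there are more than $\eps|\F|$ of them.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is~\cite{aam}, from which we take the model and the question of approximate mining. Taxonomies were brought into itemset mining by Srikant and Agrawal~\cite{sa}. Mannila and Toivonen~\cite{mt} showed that exact mining must examine both the maximal frequent and the minimal infrequent itemsets. The Dualize and Advance algorithm~\cite{gkmsts} poses a number of queries polynomial in their total number and in $n$. The dualization that it requires takes quasi-polynomial time~\cite{fk}, also under a taxonomy~\cite{elbassioni}. All these bounds depend on the minimal infrequent itemsets, whereas ours do not. The routine $\ext$ and the overall loop of Algorithm~1 come from this line of work, with a probe taking the place of dualization.

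Several works approximate the collection of frequent itemsets. Afrati, Gionis and Mannila~\cite{agm} choose a few sets that cover most of it, starting from the collection or from its maximal members. Boley and Grosskreutz~\cite{bg} show that its size is hard to approximate in general, and give a Markov chain method whose worst-case time is exponential. Cor.~\ref{cor:count} shows that such hardness requires superpolynomially many MFIs.

In learning theory, flat mining amounts to learning a monotone DNF from membership queries. With random examples, an additive error is achievable in polynomial time~\cite{angluin}, but this gives no bound on the recall. De, Diakonikolas and Servedio~\cite{dds} achieve relative error for general DNF in quasi-polynomial time, given uniform satisfying assignments. For us these would be uniform frequent itemsets, which the model does not provide. Angluin and Chen~\cite{ac} and Balkanski, Hanguir and Wang~\cite{bhw} learn hypergraphs exactly with random queries, under restrictions on edge sizes or degrees. The former also guide their queries by the edges already found. Alman, Nadimpalli, Patel and Servedio~\cite{anps} use random walks on satisfying assignments to compute, in quasi-polynomial time, a list that contains a term of a general DNF.

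Our proofs adapt several known ideas. The arrival process in Thm.~\ref{thm:shallow} is a form of Lubell's random chain argument~\cite{lubell}. The reweighting of sizes in Thm.~\ref{thm:walk} is in the spirit of simulated tempering~\cite{mp}. In Thm.~\ref{thm:lower}, the quantity $u-\omega(C)$ is the rank function of a transversal matroid. Hiding a large set of small rank is a familiar device in lower bounds for submodular functions~\cite{bh}. Here, however, the matroid is known to the algorithm and has a description of polynomial size.

\section{Conclusion}\label{sec:conc}

We have shown that, without a taxonomy, almost all frequent itemsets can be mined in time polynomial in the number of MFIs, although mining all of them may take exponentially many queries. With a taxonomy, the cost depends on its structure. It is at most quasi-polynomial for forests, and it can be $2^{n^{\Omega(1)}}$ once items have several parents.

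Our bounds leave several questions open. We do not know whether forests of unbounded depth admit a polynomial algorithm, or whether Thms.~\ref{thm:walk} and~\ref{thm:shallow} hold without a known bound on $m$. For general taxonomies with $m\le n$, the exponent in our lower bound is $n^c$ for a very small $c$, while the one in the upper bound is about $\sqrt n$.

\appendix
\section{Supplementary Proofs}

\subsection{Nearly Linear Mining}\label{app:walk}

We use two standard facts. For the first, consider a finite connected graph with positive edge weights $c_e$ of total $W$, and the walk that picks an incident edge with probability proportional to its weight. For a vertex $v$ and a nonempty vertex set $\T\not\ni v$, let $\gamma$ be the minimum of the \emph{energy} $\sum_{e=\{x,y\}}c_e(\varphi(x)-\varphi(y))^2$ over all $\varphi$ with $\varphi(v)=0$ and $\varphi=1$ on $\T$. Then the walk from $v$ reaches $\T$ in expected time at most $2W/\gamma$. This follows from the commute time identity and Dirichlet's principle~\cite[Chapter~2]{lp}.

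For the second, let $1\le t\le k$, let $A$ be a uniform $t$-subset of a $k$-set, and let $A'$ be a uniform $(t-1)$-subset of $A$. Then every function $\varphi$ satisfies
\begin{equation}\label{eq:poincare}
\E\big[\Var(\varphi(A)\mid A')\big]\ge\frac1t\Var\varphi(A).
\end{equation}
This is trivial for $t=k$. For $t<k$, the spectrum of the Johnson graph~\cite[Section~9.1]{bcn} shows that the chain that resamples $A$ given $A'$ has second eigenvalue $\frac{(t-1)(k-t)}{t(k-t+1)}\le1-\frac1t$, which gives~\eqref{eq:poincare}.

\begin{proof}[Proof of Thm.~\ref{thm:walk}]
Let $R=\lceil M/\eps\rceil$. Output $\ext(\emptyset)$, and stop if it is empty. Otherwise, consider all $1\le t\le k\le n$ and all $F\in\{1,2,4,\dots,2^n\}$. For each triple, define a graph on the frequent itemsets of size at most $t$. Join each itemset of size $s\ge1$ to its subsets of size $s-1$, by edges of weight
\[
c_s=\frac1{Rs\binom ks}\quad(s<t),\qquad c_t=\frac1{Rt\binom kt}+\frac1{tF}.
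\]
Run $\lceil\log_2(nR/\delta)\rceil$ independent walks of $36Rt^2$ steps from $\emptyset$, and output $\ext(A)$ for every visited $A$.

\emph{Complexity.} A step takes $O(n)$ queries, and there are $O(n^3)$ triples. This gives the stated bound.

\emph{Correctness.} Let $f_s$ be the number of frequent itemsets of size $s$. For an MFI $B$ and $t\ge1$, let $\T(B,t)$ be the family of frequent itemsets $A$ of size $t$ with $\ext(A)=B$. Call $(B,t)$ \emph{significant} if $|\T(B,t)|\ge f_t/R>0$. For each $t$ these families partition the frequent itemsets of size $t$, so there are at most $nR$ significant pairs. If the MFIs of all significant pairs are output, at most $mf_t/R\le\eps f_t$ itemsets of size $t$ are missed.

Fix a significant pair, write $\T=\T(B,t)$, and consider the triple with $k=|B|$ and $f_t\le F<2f_t$. We show that $W\le3t$ and $\gamma\ge1/(3Rt)$. The walk then reaches $\T$ in expected time at most $18Rt^2$, so each run reaches it with probability at least $1/2$. A union bound over the significant pairs completes the proof.

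To bound $W$, let $\ell_s$ count the $s$-sets contained in an MFI of size at least $k$. Double counting gives $(k-s)\ell_s\le(s+1)\ell_{s+1}$, so $\ell_s/\binom ks$ is nondecreasing in $s\le k$. For $s\le t$ it is thus at most $f_t/\binom kt$, which is at most $R$ because $\binom kt\ge|\T|$. The smaller MFIs contain at most $m\binom ks$ sets of size $s$. Hence $f_s\le2R\binom ks$, and $W=\sum_{s=1}^tsf_sc_s\le2t+1\le3t$.

To bound $\gamma$, let $\varphi(\emptyset)=0$ and $\varphi=1$ on $\T$. Order $B$ at random, let $A_s$ be its first $s$ items, and put $\nu=\E\varphi(A_t)$. The edges between subsets of $B$ contribute the energy
\[
\frac1R\sum_{s=1}^t\E\big[(\varphi(A_s)-\varphi(A_{s-1}))^2\big]+\frac{\binom kt}F\,\E\big[(\varphi(A_t)-\varphi(A_{t-1}))^2\big].
\]
The first term is at least $\nu^2/(Rt)$ by the Cauchy--Schwarz inequality. The last expectation is at least $\E[\Var(\varphi(A_t)\mid A_{t-1})]$, and $\Var\varphi(A_t)\ge(1-\nu)^2|\T|/\binom kt$. By~\eqref{eq:poincare}, the second term is therefore at least $(1-\nu)^2|\T|/(tF)\ge(1-\nu)^2/(2Rt)$. Finally, $\nu^2+(1-\nu)^2/2\ge1/3$.
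\end{proof}

\subsection{Forests}\label{app:forest}

\begin{proof}[Proof of Thm.~\ref{thm:forest}]
Put $T=4\kappa n^2/\eps$, $\ell=\lceil\log_2T\rceil$ and $\lambda=\ell\lceil\ln4\kappa\rceil$. For $B\in\K$, call $v\in B$ \emph{heavy} if its subtree within $B$ contains more than $T$ antichains, and \emph{light} otherwise. The light items form pairwise incomparable maximal subtrees, the \emph{blocks} of $B$. A block contains at most $T$ antichains, so each of these has at most $\ell$ items.

\emph{The probe.} Choose $B\in\K$ and $d\in\{1,\dots,n\}$ uniformly. Select each block of $B$ independently with probability $\pi=\min(1,\lambda/d)$. Let $Y$ be the union of independent uniform antichains of the selected blocks. Make $8\lambda$ independent additions to $Y$, each uniform among the $n$ items and ``nothing'', and return the result. This takes time polynomial in $m$, $n$ and $1/\eps$.

Suppose that the recall is below $1-\eps$. We show that the probe succeeds with probability at least
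\[
p(\kappa)=\frac{\eps^2}{16\kappa^3n^3(n+1)^{12\lambda}}=2^{-O(\log^3(\kappa n/\eps))}.
\]
The theorem then follows from Lemma~\ref{lem:scheme}.

\emph{Heavy items are rare.} Fix $B\in\K$ and $d\ge1$. We count the itemsets with exactly $d$ items outside $B$ and at least $d$ heavy items of $B$. There are at most $n^{2d}$ ways to choose the outside items and $d$ incomparable heavy items. What remains is an antichain of $B$ incomparable with these heavy items. In a forest, it is then incomparable with their whole subtrees. It can thus be combined with any antichains of these $d$ subtrees, so it has at most $N(B)/T^d$ possible values. Summing over $B$ and $d$ gives at most $\kappa|\F|\sum_{d\ge1}(n^2/T)^d\le\eps|\F|/2$ itemsets, which we discard.

\emph{A dense family.} At least $\eps|\F|/2$ uncovered frequent itemsets $X$ remain. For each, choose $B\in\K$ minimizing $d=|X\setminus B|$. Let $Z$ consist of the items of $X$ that are not light items of $B$, so that $|Z|<2d$. There are at most $\kappa n$ pairs $(B,d)$, and at most $n^{2d}$ sets $Z$ for each. Let $\Pi$ denote the family of antichains of light items of $B$. It is a product over the blocks, and $|\Pi|\le|\F|$. By pigeonhole, we can fix $B$, $d$, $Z$ and a family $\A\subseteq\Pi$ with
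\[
|\A|\ge\alpha|\Pi|,\qquad\alpha=\frac\eps{2\kappa n^{2d+1}},
\]
such that, for each $A\in\A$, the set $A\cup Z$ is frequent and has at least $d$ items outside every member of $\K$.

\emph{Sampling from the family.} Call a set $Y$ \emph{good} if adding at most $8\lambda$ items to it can give a frequent uncovered set. Draw $A$ uniformly from $\A$. Select a set $S$ of blocks and a set $Z'\subseteq Z$ by keeping each block and each item of $Z$ independently with probability $\pi$. Let $A_S$ be the part of $A$ in the selected blocks.

For each $B'\in\K$, the items of $A\cup Z$ outside $B'$ occupy at least $d/\ell$ blocks or items of $Z$. So $A_S\cup Z'\subseteq B'$ has probability at most $(1-\pi)^{d/\ell}\le1/(4\kappa)$. Also $\E|Z'|\le2\lambda$, so $|Z'|>8\lambda$ has probability at most $1/4$. Hence $A_S$ is good with probability at least $1/2$.

\emph{Comparison with the probe.} Let $P$ be the law of $(S,A_S)$. Let $Q$ be the same law with $A$ uniform in $\Pi$, which is what the probe uses. Shearer's inequality~\cite{cgfs} states that $\E_SH(A_S)\ge\pi H(A)$ whenever $S$ is independent of $A$ and contains each coordinate with probability $\pi$. Here $H$ is the entropy, with natural logarithms. The relative entropy therefore satisfies
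\[
D(P\|Q)=\pi\ln|\Pi|-\E_SH(A_S)\le\pi\ln(1/\alpha)\le\ln(2\kappa n/\eps)+2\lambda\ln n.
\]
For any event $G$, the data processing inequality gives $D(P\|Q)\ge P(G)\ln(1/Q(G))-\ln2$. So under $Q$, the set $A_S$ is good with probability at least $\frac14e^{-2D(P\|Q)}\ge\eps^2/(16\kappa^2n^{2+4\lambda})$. The probe chooses our $B$ and $d$ with probability $1/(\kappa n)$, and it completes a good set with probability at least $(n+1)^{-8\lambda}$. The product of these three bounds is at least $p(\kappa)$.
\end{proof}

\subsection{Cheap Sets}\label{app:cheap}

\begin{proof}[Proof of Lemma~\ref{lem:cheap}]
Let $\beta=2^{-20}$. A \emph{random grid} is a product of $r$ independent uniform subsets of $[q]$, each of size $\beta q$. It meets $\binom r{r/2}(\beta q)^{r/2}\le2^{-9r}h$ slices. Let $C_1$ consist of $h/4$ independent uniform points, and let $C_2$ be the union of $2^{9r-2}$ independent random grids. Then $C=C_1\cup C_2$ is cheap.

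Let $Y$ meet every slice. Choose a maximal $Y'\subseteq Y$ in which any two distinct points agree on fewer than $0.4r$ coordinates. Every point of $Y$ agrees with some point of $Y'$ on at least $0.4r$ coordinates. So $Y$ can be partitioned into at most $2^r|Y'|$ classes, each constant on some set $J$ of $0.4r$ coordinates.

Let $I$ be a uniform set of $r/2$ coordinates. Since $Y$ meets every slice, its projection on $I$ has $h$ elements. For each class, Hoeffding's bound for sampling without replacement~\cite{hoeffding} gives
\[
\Pr\big[|I\cap J|<0.1r\big]\le\exp\big(-2(0.1r)^2/(0.4r)\big)=e^{-r/20}.
\]
When $|I\cap J|\ge0.1r$, the projection of the class has at most $q^{0.4r}$ elements. In any case it is no larger than the class. Taking expectations and summing over the classes,
\[
h\le e^{-r/20}|Y|+2^r|Y'|\,q^{0.4r}.
\]
One of the two terms is at least $h/2$.

If it is the first, then $|Y|\ge e^{r/20}h/2$. There are $h^2$ points in all, so $C_1$ avoids $Y$ with probability at most $(1-|Y|/h^2)^{h/4}\le\exp(-e^{r/20}/8)$.

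If it is the second, then $|Y'|\ge q^{0.1r}/2^{r+1}\ge2^{12r}=\beta^{-0.6r}$. Keep exactly $\beta^{-0.6r}$ points of $Y'$. A random grid contains each of them with probability $\beta^r$. Any two differ on more than $0.6r$ coordinates, so it contains both with probability at most $\beta^{1.6r}$. By inclusion--exclusion, it meets $Y$ with probability at least
\[
\beta^{-0.6r}\beta^r-\tfrac12\beta^{-1.2r}\beta^{1.6r}=\tfrac12\beta^{0.4r}=2^{-8r-1}.
\]
Hence $C_2$ avoids $Y$ with probability at most $\exp(-2^{9r-2}\cdot2^{-8r-1})=\exp(-2^r/8)\le\exp(-e^{r/20}/8)$.
\end{proof}

\end{document}
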